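\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{question}[theorem]{Question}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Sums of Bounded Independent Vectors in $\R^d$\\ Lie Within $O(d)$ of a Log-Concave Vector}
\author{Claude}
\date{Autonomous unpublished manuscript}
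\maketitle

\begin{abstract}
Let $S$ be a sum of independent random vectors in the Euclidean unit ball of $\R^d$, and let $I$ be the Cram\'er transform of $S$. We show that $S$ can be coupled with a log-concave vector $Y$, whose density is proportional to $e^{-I}$, so that $|S-Y|\le Cd$ with probability one. The constant $C$ is absolute, and nothing further is assumed about the number of summands, their laws, or their covariances. For this choice of $Y$ the order $d$ is optimal, already for randomly signed sums.

The proof rests on a transport inequality for perturbations that are Lipschitz in the exponential tilt, and on an identity that turns lattice oscillations into a divergence.
\end{abstract}

\section{Introduction}

\subsection{Background}

Let $X=\sum_i a_i\eps_i$ be a Rademacher sum, with independent uniform signs $\eps_i$, and let $M=\max_i|a_i|$. One of the tools with which Keller and Klein~\cite{KK22} proved Tomaszewski's conjecture is a \emph{segment comparison} theorem. A special case reads
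\begin{equation}\label{eq:KK}
\Pr\big[X\in[v,v+\ell]\big]\le \Pr\big[X\in[u,u+\ell+2M]\big]\qquad (0\le u\le v,\ \ell\ge0).
\end{equation}
Without the term $2M$, this would express symmetric unimodality. Their earlier paper~\cite{KK19} shows, in the same spirit, that the tail of $X$ is log-concave up to a shift of order $M$. These inequalities lose nothing in probability, hold arbitrarily far in the tail, and pay only with a displacement comparable to one summand. They suggest that an exactly log-concave law lies nearby.

\begin{question}\label{q:main}
Let $S$ be a sum of $n$ independent random vectors in the unit ball of $\R^d$. Can $S$ be made log-concave by moving each outcome a distance that is bounded in terms of $d$ alone?
\end{question}

The question has counterparts in three classical subjects.
\begin{itemize}
\item \emph{Convexification.} By the Shapley--Folkman theorem, a Minkowski sum of subsets of the unit ball is within distance $O_d(1)$ of a convex set, however many sets are added (see~\cite{Starr,FMMZ}). This settles Question~\ref{q:main} at the level of supports.

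\item \emph{Strong approximation.} The work of Koml\'os, Major and Tusn\'ady~\cite{KMT} and of Zaitsev~\cite{Zaitsev} couples $S$ with a Gaussian vector so that the error has exponential tails, uniformly in $n$. With a Gaussian the error cannot be bounded. For $n$ signs with equal weights it must reach order $n$ on large deviation events.

\item \emph{Large deviations.} Cram\'er's rate function gives the exponential order of $\Pr[S\in A]$. Saddlepoint methods supply the prefactor~\cite{Daniels,BR,Ney}, under assumptions on the summands and on the set $A$. For the binomial law, Zubkov and Serov~\cite{ZS} determine the entire distribution function from the rate function, up to a shift by one.
\end{itemize}
Exact discrete log-concavity is known for high convolution powers of suitable laws on the integers~\cite{OR}. There are also discrete Brunn--Minkowski inequalities on the cube and on $\mathbb Z^n$~\cite{OV,HKS}. Like~\eqref{eq:KK}, these reproduce particular consequences of log-concavity, and do not provide an approximating law. We have not found an answer to Question~\ref{q:main} in the literature.

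\subsection{Our results}

For a bounded random vector $S$ in $\R^d$, put
\[
\Lambda(\theta)=\log\E e^{\ip{\theta}{S}},\qquad I(x)=\sup_{\theta\in\R^d}\{\ip{\theta}{x}-\Lambda(\theta)\}.
\]
The \emph{Cram\'er law} of $S$ is the probability measure on the affine hull of the support of $S$ whose density is proportional to $e^{-I}$. It is log-concave because $I$ is convex, and it is symmetric when $S$ is. It answers Question~\ref{q:main}.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ with the following property. Let $X_1,\dots,X_n$ be independent random vectors in $\R^d$, each supported on a set of Euclidean diameter at most $M$, and let $S=\sum_iX_i$. Then $S$ can be coupled with a vector $Y$ having the Cram\'er law of $S$ so that
\[
|S-Y|\le C_0\,dM\qquad\text{almost surely.}
\]
\end{theorem}

Write $A^r=\{x:\dist(x,A)\le r\}$ and $A^{-r}=\R^d\setminus(\R^d\setminus A)^r$. With $r=C_0dM$, the theorem says that for every Borel set $A$,
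\begin{equation}\label{eq:cramer}
\frac{\int_{A^{-r}}e^{-I}}{\int e^{-I}}\ \le\ \Pr[S\in A]\ \le\ \frac{\int_{A^{r}}e^{-I}}{\int e^{-I}},
\end{equation}
where the integrals are over the affine hull. This is a non-asymptotic form of Cram\'er's theorem in which the only error is a bounded motion of the boundary of $A$. It covers the central region and the most extreme deviations alike.

Let $W_\infty(S,Y)$ be the least $r$ for which some coupling has $|S-Y|\le r$ almost surely. The next proposition shows how far the bound could be improved.

\begin{proposition}\label{prop:sharp}
Let $d\ge1$.
\begin{enumerate}
\item[(a)] There are unit vectors $v_1,\dots,v_d\in\R^d$ such that $S=\sum_i\eps_iv_i$ satisfies $W_\infty(S,Y)\ge d/9$ when $Y$ has the Cram\'er law of $S$.
\item[(b)] If $S$ is uniform on $\{-1,1\}^d$, then $W_\infty(S,Y)\ge\sqrt d/2$ for every log-concave $Y$.
\end{enumerate}
\end{proposition}

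So Theorem~\ref{thm:main} is sharp up to the value of $C_0$, which we do not compute. Whether some other log-concave law achieves the order $\sqrt d$ is left open.

Through the coupling, inequalities for log-concave measures pass to independent sums. We give three examples. The first extends segment comparison to vectors, with a larger constant than in~\eqref{eq:KK}.

\begin{corollary}\label{cor:compare}
Let $S$ be as in Theorem~\ref{thm:main}, and let $r=C_0dM$. For any compact sets $A_1,\dots,A_k$ and any positive $p_1,\dots,p_k$ with sum $1$,
\[
\Pr\big[S\in(p_1A_1+\dots+p_kA_k)^{2r}\big]\ge\prod_j\Pr[S\in A_j]^{p_j}.
\]
If $S$ is symmetric, $K$ is a symmetric convex body, $v\in\R^d$ and $|s|\le1$, then
\[
\Pr[S\in K+v]\le\Pr\big[S\in(K+sv)^{2r}\big].
\]
\end{corollary}

The second says that the quantiles of $|\sum a_i\eps_i|$ obey the triangle inequality in the weights, up to the size of one weight. Tomaszewski's problem concerns one of these quantiles, the median.

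\begin{corollary}\label{cor:quantile}
Let $X=\sum_ia_i\eps_i$ and $X'=\sum_ia_i'\eps_i$ be formed with the same signs, where $|a_i|,|a_i'|\le M$. For all $s,s'>0$,
\[
\Pr\big[|X+X'|\le s+s'+CM\big]\ge\min\big(\Pr[|X|\le s],\ \Pr[|X'|\le s']\big),
\]
where $C$ is an absolute constant.
\end{corollary}

The third is an isoperimetric inequality. It applies to gaps of width of order $dM$, however large the variance is.

\begin{corollary}\label{cor:iso}
Let $S$ be as in Theorem~\ref{thm:main}, let $r=C_0dM>0$, and let $\sigma^2$ be the largest eigenvalue of the covariance of $S$. If $A,B$ are closed sets at distance greater than $2r+u$, where $u>0$, then
\[
\Pr[S\notin A\cup B]\ge\frac{c\,u}{(\sigma+r)\sqrt{\log(d+1)}}\,\min\big(\Pr[S\in A],\Pr[S\in B]\big),
\]
where $c>0$ is an absolute constant.
\end{corollary}

\subsection{Our tools}

We first add Gaussian noise, with variance of order $d$ in each coordinate, to both $S$ and $Y$. Each point $y\in\R^d$ is then the mean of exactly one exponential tilt of the noisy sum. We call the parameter $\theta(y)$ of this tilt the \emph{tilt at $y$}.

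\paragraph{A transport inequality.} Multiplying the Cram\'er density of the noisy sum by $e^{g(\theta(y))}$, where $g$ is $L$-Lipschitz, moves it by at most $2L$ in $W_\infty$, provided the noise has variance at least $d/2+2L$. Bounds on $W_\infty$ for Lipschitz perturbations of strongly log-concave measures are known; see~\cite{KMP}. Measuring the Lipschitz constant in $\theta$ gives a bound that does not deteriorate as the variance of $S$ grows. The proof applies Bernstein's maximum principle method to the mirror Langevin diffusion studied in~\cite{ZPFP,Chewi}.

\paragraph{A divergence identity for high frequencies.} The low-frequency part of the density of the noisy sum has the form just described. We write the high-frequency part as the divergence of a small vector field, plus another low-frequency term. The identity is elementary, and is modelled on the weighted $\bar\partial$-formulas of complex analysis~\cite{BA}. A flow in the manner of Moser~\cite{Moser} then removes the divergence.

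\paragraph{Removal of the noise.} Gaussian noise is unbounded, so removing it creates errors in the probability of a set. We extend the boundary of the set outwards, along rays on which the mass decays exponentially. All errors can then be charged to mass that lies within $O(d)$ of the original boundary.

\paragraph{Organization of the paper.} Section~\ref{sec:prelim} sets up the tilt coordinates and outlines the argument. Sections~\ref{sec:reweight} and~\ref{sec:fourier} develop the first two tools, and Section~\ref{sec:noisy} combines them. Section~\ref{sec:remove} completes the proof of Theorem~\ref{thm:main}. The remaining results are proved in Section~\ref{sec:cons}, and Section~\ref{sec:open} lists open problems. Appendix~\ref{app:llt} contains the Fourier estimates.

\section{Preliminaries and Structure of the Proof}\label{sec:prelim}

\subsection{Notation}

\paragraph{Standard notation.} The letters $C,c$ denote positive absolute constants, which may change between occurrences. Balls $B(x,r)$ are closed and Euclidean. The form $\ip{\cdot}{\cdot}$ is extended bilinearly to $\mathbb C^d$. For a matrix $H$ we write $H[\xi]=\ip{H\xi}{\xi}$, and $\|H\|$ and $\|H\|_\HS$ are its operator and Hilbert--Schmidt norms. The law $N(0,t\,\Id)$ is denoted by $\gamma_t$. We often use the \emph{packing bound}: an $r$-separated set has at most $(2j+1)^d$ points in a ball of radius $jr$.

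The distance $W_\infty$ satisfies the triangle inequality and is lower semicontinuous under weak convergence. By Strassen's theorem~\cite{Strassen}, $W_\infty(\lambda,\lambda')\le r$ if and only if $\lambda(A)\le\lambda'(A^r)$ for all closed sets $A$.

\paragraph{Setting.} In the proof of Theorem~\ref{thm:main} we rescale and translate so that $M=1$ and $\E X_i=0$. Passing to a subspace, we assume that the support of $S$ spans $\R^d$ and that $d\ge1$. Let $\mu$ be the law of $S$, let $\nu$ be its Cram\'er law, and let $P$ be the convex hull of the support of $S$. The function $I\ge0$ is finite in the interior of $P$ and infinite outside $P$. Thus $\nu$ is well defined, and both measures are supported in $P$.

\paragraph{Tilts.} Let $\E_\theta$ denote expectation with the weight $e^{\ip\theta S-\Lambda(\theta)}$. Under $\E_\theta$ the summands remain independent, and $S$ has mean and covariance
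\[
m(\theta)=\nabla\Lambda(\theta),\qquad \Sigma(\theta)=\nabla^2\Lambda(\theta)\succ0.
\]
The centered summands $U_i=X_i-\E_\theta X_i$ satisfy $|U_i|\le1$.

For $s>0$ put $H_s(\theta)=\Sigma(\theta)+s\,\Id$. The variance of the noise is denoted by $t$, and we abbreviate $H=H_t$. Since $t\,\Id\preceq H\preceq(t+n)\Id$, the map
\[
y(\theta)=m(\theta)+t\theta
\]
is a diffeomorphism of $\R^d$. Its inverse is $\theta(y)=\nabla I_t(y)$, where $I_t$ is the Legendre transform of $\Lambda(\theta)+t|\theta|^2/2$. We have
\begin{equation}\label{eq:It}
I_t(y(\theta))=\ip{\theta}{m(\theta)}-\Lambda(\theta)+\frac{t|\theta|^2}2,\qquad
\frac{|y|^2}{2(t+n)}\le I_t(y)\le\frac{|y|^2}{2t},\qquad |\theta(y)|\le\frac{|y|}t .
\end{equation}

We call a probability measure \emph{$L$-regular} if its density is
\[
\exp\big(-I_t(y)+g(\theta(y))\big),\qquad\text{with $g$ smooth and }|\nabla g|\le L.
\]
The unique $0$-regular measure is denoted by $\pi$.

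\subsection{Two basic lemmas}

For a compactly supported probability measure $\lambda$ and $s>0$, define the smooth positive function
\begin{equation}\label{eq:k}
k_s^\lambda(\theta)=\int\exp\Big(\ip\theta x-\Lambda(\theta)-\frac{|x-m(\theta)|^2}{2s}\Big)\dd\lambda(x).
\end{equation}

\begin{lemma}\label{lem:tilt}
Let $e$ be a unit vector and let $s>0$.
\begin{enumerate}
\item[(a)] $\Sigma(\theta')\preceq \exp(|\theta-\theta'|)\,\Sigma(\theta)$ for all $\theta,\theta'$.
\item[(b)] $|\partial_e\log\det H_s|\le d$, and $\partial_e(H_s^{-1})=H_s^{-1/2}NH_s^{-1/2}$ for a matrix $N$ with $\|N\|\le1$.
\item[(c)] The density of $\lambda*\gamma_t$ at $y$ is $(2\pi t)^{-d/2}e^{-I_t(y)}k_t^\lambda(\theta(y))$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\partial_e\Sigma[\xi]=\sum_i\E_\theta\ip{e}{U_i}\ip{\xi}{U_i}^2$, so $-\Sigma\preceq\partial_e\Sigma\preceq\Sigma$. Integration gives (a). Since also $-H_s\preceq\partial_eH_s\preceq H_s$, we get (b). For (c), substitute $y=m(\theta)+t\theta$ in $\exp(-|y-x|^2/2t)$, expand the square, and use~\eqref{eq:It}.
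\end{proof}

\begin{lemma}\label{lem:flow}
Let $\rho_u(y)>0$ and $v_u(y)\in\R^d$ be smooth on $[a,b]\times\R^d$, and suppose that $\partial_u\rho_u+\dv(\rho_uv_u)=0$ and $|v_u|\le\ell(u)$, with $\ell$ continuous. If $\rho_a$ is a probability density, then so is $\rho_b$, and $W_\infty(\rho_a,\rho_b)\le\int_a^b\ell$.
\end{lemma}

\begin{proof}
A smooth bounded field generates a flow of diffeomorphisms $F_u$ with $F_a$ the identity. By Liouville's formula, $\rho_u(F_u(y))\det DF_u(y)$ does not depend on $u$. So $F_b$ carries $\rho_a$ to $\rho_b$, and $|F_b(y)-y|\le\int_a^b\ell$.
\end{proof}

\subsection{Hard cases for the proof}

Three situations explain the shape of the argument. They serve only as motivation.

\emph{Unequal variances.} Suppose that $S$ has variance $n$ in one direction and variance $1$ in another. Moving a central cut across the long direction by $O(1)$ changes probabilities by $O(n^{-1/2})$. The theorem must reach this accuracy, although the short direction leaves a relative error in the local limit theorem that does not decay with $n$. What saves us is that this error is Lipschitz in the tilt, and the long component of the tilt has size $n^{-1/2}$ in the bulk.

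\emph{Lattice sums.} Noise of fixed variance leaves oscillations whose relative size is independent of $n$. These are far from Lipschitz in the tilt, and need separate treatment.

\emph{Extreme deviations.} Where the tilt is $\theta$, the noise displaces the distribution by about $t|\theta|$, which is unbounded. There, a comparison of the noisy laws says little about the original ones.

\subsection{Structure of the proof}

We take $t=Td$ for a large absolute constant $T$, and proceed in four steps.
\begin{enumerate}
\item Every $L$-regular law with $d/2+2L\le t$ is within $2L$ of $\pi$ (Proposition~\ref{prop:reweight}).
\item The law $\mu*\gamma_t$ is within $1$ of an $O(d)$-regular law (Proposition~\ref{prop:sum}).
\item The law $\nu*\gamma_t$ is $d$-regular (Lemma~\ref{lem:cramer}). Hence $W_\infty(\mu*\gamma_t,\nu*\gamma_t)=O(d)$.
\item Together with local estimates that are accurate up to factors $C^d$, this gives $W_\infty(\mu,\nu)=O(d)$ (Section~\ref{sec:remove}).
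\end{enumerate}

\section{A Transport Inequality for Lipschitz Functions of the Tilt}\label{sec:reweight}

\begin{proposition}\label{prop:reweight}
Let $L>0$ and $t\ge d/2+2L$. Every $L$-regular probability measure $\lambda$ satisfies $W_\infty(\lambda,\pi)\le2L$.
\end{proposition}

\begin{proof}
Put $Q=H^{-1}$, so that $Q\preceq t^{-1}\Id$. For a function $F$ of $\theta$, let
\[
\cL F=\tr(Q\nabla^2F)-\ip{\theta}{\nabla F}.
\]
The map $\theta(y)=\nabla I_t(y)$ has Jacobian matrix $Q$, and therefore
\begin{equation}\label{eq:gen}
\dv_y\big(e^{-I_t(y)}(\nabla F)(\theta(y))\big)=e^{-I_t(y)}(\cL F)(\theta(y)).
\end{equation}

Let $g$ be the function in the density of $\lambda$. Define $r_u(\theta)=\E e^{g(\Theta_u)}$, where
\[
\mathrm d\Theta_u=-\Theta_u\dd u+\sqrt2\,Q^{1/2}(\Theta_u)\dd B_u,\qquad\Theta_0=\theta,
\]
and $B$ is a Brownian motion. The matrix $Q^{1/2}$ is uniformly elliptic, and it is bounded together with its derivatives of every order. Hence $r$ is positive, is smooth for $u>0$, and solves $\partial_ur=\cL r$. The Jacobian of the stochastic flow has second moments bounded uniformly in $\theta$ on finite time intervals (see~\cite{Kunita}), and $\Theta_u-e^{-u}\theta$ is a stochastic integral with bounded integrand. Differentiating under the expectation, we see that $r$ and $\nabla r$ are continuous up to $u=0$, and that
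\begin{equation}\label{eq:growth}
r_u(\theta)+|\nabla r_u(\theta)|=O\big(e^{L|\theta|}\big)\qquad\text{on each finite time interval.}
\end{equation}
The implied constant may depend on all the data. Its value will not matter.

\paragraph{Gradient estimate.} Let $\ell=\ell(u)=Le^{-u/2}$. We claim that
\begin{equation}\label{eq:grad}
|\nabla r_u|\le\ell(u)\,r_u .
\end{equation}
Put $p=\nabla r$ and $w=|p|^2-\ell^2r^2$, so that $w\le0$ at $u=0$. Consider a point where $w>0$. There $\ell r<|p|$, and we set $e=p/|p|$. Differentiating the equation gives $(\partial_u-\cL)p_j=\tr(\partial_jQ\,\nabla^2r)-p_j$. Hence
\begin{equation}\label{eq:w}
(\partial_u-\cL)w=-2|p|^2+\ell^2r^2+2\ell^2|p|^2Q[e]+2|p|\tr(\partial_eQ\,\nabla^2r)-2\|Q^{1/2}\nabla^2r\|_\HS^2 .
\end{equation}
Let $K=\nabla^2r-\ell^2r\,ee^{\mathsf T}$ and $\kappa=\|Q^{1/2}K\|_\HS$. Then $\nabla w=2|p|Ke$, so
\[
\|Q^{1/2}\nabla^2r\|_\HS^2=\kappa^2+\frac{\ell^2r}{|p|}\ip{Qe}{\nabla w}+\ell^4r^2Q[e].
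\]
By Lemma~\ref{lem:tilt}(b),
\[
\tr(\partial_eQ\,\nabla^2r)=\tr(Q^{1/2}NQ^{1/2}K)+\ell^2r\,(\partial_eQ)[e]\le\kappa\sqrt{d/t}+\frac{L|p|}t .
\]
Substitute these into~\eqref{eq:w}, and use $\ell^2r^2\le|p|^2$ and $2|p|\kappa\sqrt{d/t}-2\kappa^2\le|p|^2d/2t$. We obtain
\[
(\partial_u-\cL)w\le\Big(-1+\frac d{2t}+\frac{2L}t\Big)|p|^2+2\ell^2Q[e]\,w+\frac{2L}t|\nabla w| .
\]
The first term is nonpositive by the assumption on $t$. Thus
\begin{equation}\label{eq:sub}
(\partial_u-\cL)w\le\frac{2L^2}t\,w+\frac{2L}t|\nabla w|\qquad\text{wherever }w>0.
\end{equation}

Let $\beta(\theta)=\exp\big((2L+1)\sqrt{1+|\theta|^2}\big)$. Then $|\nabla\beta|\le(2L+1)\beta$, and $\cL\beta\le b\beta$ for some finite $b$. Suppose that $w$ is positive somewhere in $[0,u_0]\times\R^d$, and let $a>0$. By~\eqref{eq:growth}, the function $e^{-au}w/\beta$ attains a positive maximum on this set, necessarily at a time $u>0$. At that point
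\[
\partial_uw\ge aw,\qquad|\nabla w|\le(2L+1)w,\qquad\cL w\le bw .
\]
For large $a$ this contradicts~\eqref{eq:sub}. So~\eqref{eq:grad} holds.

\paragraph{Transport step.} By~\eqref{eq:gen}, the functions $\rho_u(y)=e^{-I_t(y)}r_u(\theta(y))$ satisfy the continuity equation with velocity $-(\nabla\log r_u)(\theta(y))$. This velocity has norm at most $Le^{-u/2}$. By~\eqref{eq:It}, \eqref{eq:growth} and dominated convergence, $\rho_u$ tends in $L^1$ to the density of $\lambda$ as $u\to0$. Lemma~\ref{lem:flow} now shows that all $\rho_u$ have mass $1$, and that any two are within $\int_0^\infty Le^{-u/2}\dd u=2L$ of each other.

Finally, \eqref{eq:grad} shows that $r_u(\theta)/r_u(0)\to1$ as $u\to\infty$, and that this ratio is at most $e^{L|\theta|}$. Hence $\rho_u\to\pi$ in total variation. Lower semicontinuity of $W_\infty$ finishes the proof.
\end{proof}

\section{Removing the High Frequencies of the Sum}\label{sec:fourier}

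\begin{proposition}\label{prop:sum}
There are absolute constants $C_1,T_1\ge1$ such that for every $t\ge T_1d$, the measure $\mu*\gamma_t$ is within $W_\infty$-distance $1$ of a $C_1d$-regular probability measure.
\end{proposition}

It is important that $C_1$ does not depend on $t$.

\subsection{A local limit estimate}

Define
\[
\varphi_\theta(\xi)=e^{-t|\xi|^2/2}\,\E_\theta e^{i\ip{\xi}{S-m(\theta)}},\qquad
G(\theta)=\int e^{-H[\xi]/2}\dd\xi=\frac{(2\pi)^{d/2}}{\sqrt{\det H(\theta)}} .
\]
Put $F(\theta)=\int\varphi_\theta(\xi)\dd\xi$, and let $f$ be the density of $\mu*\gamma_t$. Fourier inversion and Lemma~\ref{lem:tilt}(c) give
\begin{equation}\label{eq:inv}
k_t^\mu(\theta)=(t/2\pi)^{d/2}F(\theta),\qquad f(y)=(2\pi)^{-d}e^{-I_t(y)}F(\theta(y)).
\end{equation}

Let $c_0=1/20$. Fix a smooth radial function $\chi\colon\R^d\to[0,1]$ that equals $1$ on $B(0,c_0)$, vanishes outside $B(0,2c_0)$, and satisfies $|\nabla\chi|\le C$. The following estimates are proved in Appendix~\ref{app:llt}.

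\begin{lemma}\label{lem:llt}
For all $t\ge3d$ and all $\theta$, with integrals taken over $\xi$,
\begin{enumerate}
\item[(a)] $\big|\int\chi\varphi_\theta-G(\theta)\big|\le C\sqrt{d/t}\;G(\theta)$;
\item[(b)] $\int\chi\,|\nabla_\theta\varphi_\theta|\le Cd\,G(\theta)$;
\item[(c)] $\int|\varphi_\theta|\le C^dG(\theta)$;
\item[(d)] $\int_{|\xi|\ge c_0}|\varphi_\theta|+\int_{c_0\le|\xi|\le2c_0}|\nabla_\theta\varphi_\theta|\le C^de^{-ct}G(\theta)$.
\end{enumerate}
\end{lemma}

The lemma gives no bound on $\nabla_\theta\varphi_\theta$ for $|\xi|>2c_0$, where lattice effects appear. The identity below makes such a bound unnecessary.

\subsection{Proof of Proposition~\ref{prop:sum}}

We assume throughout that $t\ge4d/c_0^2$.

\paragraph{The identity.} Write $z=\theta+i\xi$. For $s\ge t$, set
\[
E_s(\theta,\xi)=\big(\E e^{\ip zS}\big)\exp\big(-\ip{z}{m(\theta)}-s|z|^2/2\big).
\]
By~\eqref{eq:It}, $E_t=e^{-I_t(y(\theta))}\varphi_\theta(\xi)$. The operators $D_j=\partial_{\theta_j}+i\partial_{\xi_j}$ annihilate holomorphic functions of $z$, and $D_j\bar z_k=2\delta_{jk}$. Consequently
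\[
D_jE_s=-(H_sz)_j\,E_s .
\]Let $A_s=(\det H_s)H_s^{-1}$. This is the cofactor matrix of a Hessian, so its columns are divergence free in $\theta$. Also $\partial_s\det H_s=\tr A_s$. It follows that
\begin{equation}\label{eq:identity}
\sum_jD_j\big((A_s\bar z)_jE_s\big)=\big(2\tr A_s-|z|^2\det H_s\big)E_s=2\,\partial_s(E_s\det H_s).
\end{equation}

For $|\xi|\ge c_0$, define the vector
\[
\Gamma(\theta,\xi)=\frac12\int_t^\infty\frac{\det H_s}{\det H_t}\,e^{-(s-t)|z|^2/2}\,H_s^{-1}\bar z\dd s .
\]
In this range,
\begin{equation}\label{eq:detratio}
\frac{\det H_s}{\det H_t}\le e^{(s-t)d/t}\le e^{(s-t)|z|^2/4}.
\end{equation}
Thus the integral converges, and $E_s\det H_s\to0$ as $s\to\infty$. Integrating~\eqref{eq:identity} over $s\ge t$ gives
\[
E_t\det H=-\sum_jD_j\big(\Gamma_jE_t\det H\big)\qquad(|\xi|\ge c_0).
\]
Multiply by $1-\chi(\xi)$, integrate over $\xi$, and integrate the $\xi$-derivatives by parts. Under the change of variables $y=y(\theta)$, every vector field $v$ satisfies $\dv_\theta(v\det H)=(\det H)\dv_y(Hv)$. We therefore get
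\[
\int(1-\chi)E_t\dd\xi=-\dv_y\int(1-\chi)\,H\Gamma\,E_t\dd\xi-i\int\ip{\nabla\chi}{\Gamma}E_t\dd\xi .
\]
In view of~\eqref{eq:inv}, this says that
\begin{equation}\label{eq:decomp}
f=\tilde f-\dv V,
\end{equation}
where, with $\theta=\theta(y)$,
\begin{gather*}
\tilde f(y)=(2\pi)^{-d}e^{-I_t(y)}\tilde F(\theta),\qquad
\tilde F(\theta)=\int\big(\chi-i\ip{\nabla\chi}{\Gamma}\big)\varphi_\theta\dd\xi,\\
V(y)=(2\pi)^{-d}e^{-I_t(y)}\int(1-\chi)\,H\Gamma\,\varphi_\theta\dd\xi .
\end{gather*}
The substitution $\xi\mapsto-\xi$ conjugates both integrands, so $\tilde F$ and $V$ are real. They are smooth. Indeed, \eqref{eq:detratio} and the Gaussian factor in $\varphi_\theta$ justify all differentiations under the integral signs.

\paragraph{Auxiliary estimates.} We have $\|H_tH_s^{-1}\|\le1$ and $\|H_s^{-1}\|\le1$. So by~\eqref{eq:detratio},
\[
|\Gamma|,\ |H\Gamma|\ \le\ \frac12\int_t^\infty|z|\,e^{-(s-t)|z|^2/4}\dd s=\frac2{|z|}\le C .
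\]
For a derivative in $\theta$ along a unit vector $e$, Lemma~\ref{lem:tilt}(b) gives
\[
|\partial_e\Gamma|\le\frac12\int_t^\infty\big((2d+1)|z|+(s-t)|z|^2+1\big)e^{-(s-t)|z|^2/4}\dd s\le Cd .
\]
Put $f_*(y)=(2\pi)^{-d}e^{-I_t(y)}G(\theta(y))$. Lemma~\ref{lem:llt} now yields
\begin{gather*}
|F-G|+|\tilde F-G|\le\big(C\sqrt{d/t}+C^de^{-ct}\big)G,\\
|\nabla\tilde F|\le\big(Cd+C^de^{-ct}\big)G,\qquad|V|\le C^de^{-ct}f_* .
\end{gather*}
If $T_1$ is large enough, then for all $t\ge T_1d$,
\begin{equation}\label{eq:FG}
\tfrac12G\le F,\tilde F\le\tfrac32G,\qquad|\nabla\log\tilde F|\le C_1d,\qquad|V|\le\tfrac12f_* .
\end{equation}

\paragraph{Transport step.} For $u\in[0,1]$, let $\rho_u=(1-u)f+u\tilde f$. Then $\rho_u\ge f_*/2$. By~\eqref{eq:decomp}, $\rho_u$ satisfies the continuity equation with velocity $-V/\rho_u$, whose norm is at most $1$. By Lemma~\ref{lem:flow}, $\tilde f$ is a probability density and $W_\infty(f,\tilde f)\le1$. By~\eqref{eq:FG}, $\tilde f$ is $C_1d$-regular. \qed

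\section{Theorem~\ref{thm:main} with Gaussian Noise}\label{sec:noisy}

For the Cram\'er law, regularity follows from a scaling argument.

\begin{lemma}\label{lem:cramer}
For every $t>0$, the function $\log k_t^\nu$ is $d$-Lipschitz, and $k_{2t}^\nu\le2^{d/2}k_t^\nu$. In particular, $\nu*\gamma_t$ is $d$-regular.
\end{lemma}

\begin{proof}
Let
\[
\Lambda_\theta(\xi)=\Lambda(\theta+\xi)-\Lambda(\theta)-\ip{m(\theta)}{\xi}=\int_0^1(1-s)\,\Sigma(\theta+s\xi)[\xi]\dd s,
\]
and let $I^\theta$ be the Legendre transform of $\Lambda_\theta$. It is convex and nonnegative, it vanishes at $0$, and
\[
I^\theta(x-m(\theta))=I(x)-\ip\theta x+\Lambda(\theta).
\]
Hence, up to a factor independent of $\theta$ and $s$,
\[
k_s^\nu(\theta)=\int\exp\big(-I^\theta(v)-|v|^2/2s\big)\dd v .
\]
Let $\kappa=e^{|\theta-\theta'|}\ge1$. Lemma~\ref{lem:tilt}(a) gives $\Lambda_{\theta'}\le\kappa\Lambda_\theta$, so $I^{\theta'}(\kappa v)\ge\kappa I^\theta(v)\ge I^\theta(v)$. Dilating the variable of integration by $\kappa$, we get $k_t^\nu(\theta')\le\kappa^dk_t^\nu(\theta)$.

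Similarly, $I^\theta(\sqrt2v)\ge I^\theta(v)$, and dilation by $\sqrt2$ gives the second assertion. The last assertion follows from Lemma~\ref{lem:tilt}(c).
\end{proof}

From now on we fix $t=Td$, where $T=\max(T_1,2C_1+1)$. Propositions~\ref{prop:reweight} and~\ref{prop:sum} and Lemma~\ref{lem:cramer} give
\begin{equation}\label{eq:noisy}
W_\infty(\mu*\gamma_t,\ \nu*\gamma_t)\le R,\qquad\text{where }R=1+2C_1d+2d\le Cd .
\end{equation}
We also record that for both $\lambda=\mu$ and $\lambda=\nu$,
\begin{equation}\label{eq:kbounds}
\frac13e^{-d|\theta|}\le\frac{k_t^\lambda(\theta)}{k_t^\lambda(0)}\le3e^{d|\theta|},\qquad k_{2t}^\lambda(\theta)\le C^dk_t^\lambda(\theta).
\end{equation}
For $\nu$ this follows from Lemma~\ref{lem:cramer}. For $\mu$, the first part follows from~\eqref{eq:inv}, \eqref{eq:FG} and Lemma~\ref{lem:tilt}(b). The second follows from~\eqref{eq:inv}, \eqref{eq:FG} and Lemma~\ref{lem:llt}(c), since $k_{2t}^\mu(\theta)\le(t/\pi)^{d/2}\int|\varphi_\theta|$.

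\section{Removing the Noise}\label{sec:remove}

\subsection{Local mass estimates}

For $r>0$ define the convex function
\[
J_r(x)=\sup_\theta\{\ip\theta x-\Lambda(\theta)-r|\theta|\},\qquad\text{and put }J=J_{3d}.
\]
If $\dist(x,P)>r$, then $J_r(x)=\infty$, since $\Lambda$ is at most the support function of $P$. If $\dist(x,P)<r$, choose an interior point $x_0$ of $P$ with $|x-x_0|<r$. The expression in braces is at most $I(x_0)-(r-|x-x_0|)|\theta|$, so the supremum is attained. At a maximizer,
\begin{equation}\label{eq:opt}
|x-m(\theta)|\le r,\qquad\ip{\theta}{x-m(\theta)}=r|\theta| .
\end{equation}

\begin{lemma}\label{lem:local}
There is a number $k_0>0$ such that for $\lambda\in\{\mu,\nu\}$ and every $x\in\R^d$,
\[
\int_{B(x,d)}e^{J}\dd\lambda\le C^dk_0,\qquad\lambda\big(B(x,Cd)\big)\ge\frac{k_0}6\,e^{-J(x)} .
\]
\end{lemma}

\begin{proof}
Take $k_0=\min(k_t^\mu(0),k_t^\nu(0))$. By~\eqref{eq:It}, \eqref{eq:kbounds} and Lemma~\ref{lem:tilt}(c), the density of $\lambda*\gamma_t$ on $B(0,d+R)$ is within a factor $C^d$ of $(2\pi t)^{-d/2}k_t^\lambda(0)$. By~\eqref{eq:noisy}, each noisy law gives $B(0,d)$ no more mass than the other gives $B(0,d+R)$. The volumes of these balls are within a factor $C^d$, so
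\[
k_0\le k_t^\lambda(0)\le C^dk_0\qquad(\lambda=\mu,\nu).
\]

\emph{Upper bound.} We may assume that $\dist(x,P)\le d$. Let $\theta$ be a maximizer for $J_{2d}(x)$. Every $x'\in B(x,d)$ satisfies $|x'-m(\theta)|\le3d$ and
\[
\ip{\theta}{x'}-\Lambda(\theta)\ge J_{2d}(x)+d|\theta|\ge J(x')+d|\theta| .
\]
Restricting the integral~\eqref{eq:k} to this ball, and using~\eqref{eq:kbounds}, we get
\[
e^{d|\theta|-9d^2/2t}\int_{B(x,d)}e^J\dd\lambda\le k_t^\lambda(\theta)\le3e^{d|\theta|}k_t^\lambda(0).
\]

\emph{Lower bound.} The part of the integral $k_t^\lambda(\theta)$ outside $B(m(\theta),\rho)$ is at most $e^{-\rho^2/4t}k_{2t}^\lambda(\theta)$. By~\eqref{eq:kbounds}, we can choose $\rho=Cd$ so that this part is at most $k_t^\lambda(\theta)/2$ for every $\theta$. Bounding the integrand inside the ball gives
\[
\lambda\big(B(m(\theta),\rho)\big)\ge\frac{k_0}6\exp\big(-\ip{\theta}{m(\theta)}+\Lambda(\theta)-(\rho+d)|\theta|\big).
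\]
We may assume that $J(x)<\infty$, so $\dist(x,P)\le3d$. Let $\theta$ be a maximizer for $J_{4d+\rho}(x)$. By~\eqref{eq:opt}, the ball lies in $B(x,4d+2\rho)$, and the exponent equals $-\ip\theta x+\Lambda(\theta)+3d|\theta|$, which is at least $-J(x)$.
\end{proof}

\subsection{A retraction along rays}

For $x\in\R^d$, let $\eta(x)$ maximize $\ip\theta x-\Lambda(\theta)-3d|\theta|$ over $|\theta|\le1$. By strict concavity the maximizer is unique, and so it depends continuously on $x$. Define the continuous functions
\[
h(x)=\max\big(|x-m(\eta(x))|-3d,\ 0\big),\qquad b(x)=x-h(x)\eta(x).
\]
Write $\eta=\eta(x)$. If $|\eta|<1$, the first order condition gives $h(x)=0$. If $|\eta|=1$, it gives $x=m(\eta)+(3d+h(x))\eta$. In both cases $\eta$ is an unconstrained maximizer in the definition of $J(b(x))$. Therefore $J(b(x))$ is finite, and
\begin{equation}\label{eq:subgrad}
J(x')\ge J(b(x))+\ip{\eta}{x'-b(x)}\quad\text{for all }x',\qquad\ip{\eta}{x-b(x)}=|x-b(x)| .
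\end{equation}
When $|\eta|=1$, the convex function $u\mapsto J(b(x)+u\eta)-u$ is minimized at $0$, by~\eqref{eq:subgrad}. Hence
\begin{equation}\label{eq:ray}
J(b(x)+u'\eta)\ge J(b(x)+u\eta)+u'-u\qquad(0\le u\le u').
\end{equation}
Let $\tau$ be a large absolute multiple of $d$, to be fixed at the end, and define the continuous map
\[
\Phi(x)=b(x)+\min(h(x),\tau)\,\eta(x).
\]
The constants $C$ below do not depend on $\tau$.

\subsection{Proof of Theorem~\ref{thm:main}}

Fix a nonempty closed set $A$, and let $\delta(x)=\dist(x,A)$. By Strassen's theorem, it is enough to show that $\mu(A)\le\nu\{\delta<14\tau\}$.

Let $N=\{4\tau\le\delta\le13\tau\}$, and let $\mathcal N$ be a maximal $d$-separated subset of $\R^d$. We measure the layer $N$ by
\[
w=\sum_{v\in\mathcal N}w_v,\qquad w_v=k_0\sup\{e^{-J(q)}:q\in N\cap B(v,d)\},
\]
where an empty supremum is $0$. Only finitely many $w_v$ are nonzero. We show first that the error caused by the noise is much smaller than $w$, and then that the layer provides enough slack to absorb it.

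\begin{claim}\label{cl:error}
For $\alpha\in\{5\tau,12\tau\}$,
\[
\mu\{\delta\le\alpha-2\tau\}\le\nu\{\delta<\alpha+2\tau\}+C^de^{-\tau/2}w .
\]
\end{claim}

\begin{proof}
By~\eqref{eq:noisy} and gluing, there are $S\sim\mu$, $Y\sim\nu$ and $Z,Z'\sim\gamma_t$ on one probability space such that $Z$ is independent of $S$, $Z'$ is independent of $Y$, and $|S+Z-Y-Z'|\le R$. It suffices to bound the probability of the event
\[
\mathcal E=\{\delta(S)\le\alpha-2\tau,\ \ \delta(Y)\ge\alpha+2\tau\}.
\]
Let $D=\{|\delta-\alpha|\ge2\tau\}$. Let $D_1$ be the set of $x\in D$ for which $\alpha$ lies in the closed interval with endpoints $\delta(x)$ and $\delta(\Phi(x))$. Finally, let
\[
\Xi=\{p:\delta(\Phi(p))=\alpha\}.
\]

On $\mathcal E$, both $S$ and $Y$ belong to $D$. If neither belongs to $D_1$, then $\delta(\Phi(S))<\alpha<\delta(\Phi(Y))$. In that case the polygonal path through $S$, $S+Z$, $Y+Z'$, $Y$ meets $\Xi$, and so $\dist(S,\Xi)\le|Z|+R$ or $\dist(Y,\Xi)\le|Z'|$. Since $2|Z|\le4t+|Z|^2/4t$, we have $\E e^{2(|Z|+R)}\le C^d$. By independence and Markov's inequality,
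\begin{equation}\label{eq:bad}
\Pr[\mathcal E]\le\sum_{\lambda\in\{\mu,\nu\}}\Big(\lambda(D_1)+C^d\int_De^{-2\dist(x,\Xi)}\dd\lambda(x)\Big).
\end{equation}
We bound both terms using the function
\[
\Psi(x)=\sup_{q\in N}\exp\big(-J(q)-|x-q|/2\big).
\]

\emph{The first term.} Let $x\in D_1$. Then $\Phi(x)\ne x$, so $h(x)>\tau$ and $|\eta(x)|=1$. For some $u\in[\tau,h(x)]$ we have $\delta(b(x)+u\eta(x))=\alpha$. The point $q=b(x)+(u-\tau)\eta(x)$ satisfies $|\delta(q)-\alpha|\le\tau$, so $q\in N$. Also $|x-q|\ge\tau$, and $J(x)\ge J(q)+|x-q|$ by~\eqref{eq:ray}. Hence
\[
e^{-J(x)}\le e^{-\tau/2}\Psi(x)\qquad(x\in D_1).
\]

\emph{The second term.} We may assume that $\Xi$ is nonempty. Let $x\in D$, let $p$ be a nearest point of $\Xi$ to $x$, and put $q=b(p)$. Since $|q-\Phi(p)|\le\tau$, we have $|\delta(q)-\alpha|\le\tau$. So $q\in N$ and $|x-q|\ge\tau$. Applying~\eqref{eq:subgrad} at $p$ gives
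\[
J(x)\ge J(q)+|p-q|-|x-p|\ge J(q)+|x-q|-2|x-p| .
\]
Hence
\[
e^{-J(x)-2\dist(x,\Xi)}\le e^{-\tau/2}\Psi(x)\qquad(x\in D).
\]

\emph{Summation.} As $J$ is finite on $P$, these bounds and~\eqref{eq:bad} give
\[
\Pr[\mathcal E]\le C^de^{-\tau/2}\sum_\lambda\int\Psi e^J\dd\lambda .
\]
The balls $B(v,d)$ with $v\in\mathcal N$ cover $\R^d$, so $k_0\Psi(x)\le\sum_vw_ve^{(d-|x-v|)/2}$. For each $v$, Lemma~\ref{lem:local} and the packing bound give
\[
\int e^{-|x-v|/2}e^{J(x)}\dd\lambda(x)\le C^dk_0\sum_{j\ge1}(2j+1)^de^{-(j-2)d/2}\le C^dk_0 .
\]
Thus $\int\Psi e^J\dd\lambda\le C^dw$, which proves the claim.
\end{proof}

\paragraph{Absorbing the error.} By Lemma~\ref{lem:local}, there is an absolute constant $C_2$ such that each ball $B_v=B(v,C_2d)$ has mass at least $w_v/6$ under both $\mu$ and $\nu$. Every point lies in at most $C^d$ of these balls. Assume that $\tau>(C_2+1)d$. Then $B_v\subseteq\{3\tau<\delta<14\tau\}$ whenever $w_v>0$.

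The intervals $[2\tau,8\tau]$ and $[9\tau,15\tau]$ are disjoint. So for some $\alpha\in\{5\tau,12\tau\}$, the points $v$ with $|\delta(v)-\alpha|>3\tau$ carry at least half of the weight $w$. For each such $v$ with $w_v>0$, the ball $B_v$ lies inside one of the two sets
\[
N_-=\{0<\delta\le\alpha-2\tau\},\qquad N_+=\{\alpha+2\tau\le\delta<14\tau\}.
\]
It follows that $\mu(N_-)+\nu(N_+)\ge C^{-d}w$. Claim~\ref{cl:error} can be rewritten as
\[
\mu(A)\le\nu\{\delta<14\tau\}-\mu(N_-)-\nu(N_+)+C^de^{-\tau/2}w .
\]
If $\tau/d$ is a large enough absolute constant, the last three terms have a nonpositive sum. Therefore $W_\infty(\mu,\nu)\le14\tau$, and Theorem~\ref{thm:main} follows. \qed

\section{Sharpness and Consequences}\label{sec:cons}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
(a) Let $e_0,\dots,e_d$ be orthonormal, put $v_i=(e_0+e_i)/\sqrt2$ for $1\le i\le d$, and identify the span of the $v_i$ with $\R^d$. The Cram\'er law commutes with injective linear maps and with products. So $Y=\sum_iy_iv_i$, where the $y_i$ are independent and have the Cram\'er law of one sign. The Cram\'er transform of a sign lies between $0$ and $\log2$ on $[-1,1]$, so each $y_i$ has density at most $1$.

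Suppose that $|S-Y|\le d/9$ almost surely. When all signs are $+1$, projection on $e_0$ gives $\sum_i(1-y_i)\le\sqrt2\,d/9\le d/6$. Comparing with the volume of a simplex, we get
\[
2^{-d}\le\Pr\Big[\sum_i(1-y_i)\le\frac d6\Big]\le\frac{(d/6)^d}{d!}\le\Big(\frac e6\Big)^d,
\]
which is false.

(b) Suppose that $|S-Y|\le r$ almost surely. Then $|\E Y|\le r$. The support of $Y$ is convex, so it contains $\E Y$. Hence $\E Y$ is within $r$ of a vertex of the cube, and $\sqrt d\le2r$.
\end{proof}

In the remaining proofs, $Y$ is the vector given by Theorem~\ref{thm:main}, and $r=C_0dM$.

\begin{proof}[Proof of Corollary~\ref{cor:compare}]
Put $A=\sum_jp_jA_j$. Then $\sum_jp_jA_j^r=A^r$. By Pr\'ekopa's inequality for log-concave measures~\cite{Prekopa},
\[
\Pr[S\in A^{2r}]\ge\Pr[Y\in A^r]\ge\prod_j\Pr[Y\in A_j^r]^{p_j}\ge\prod_j\Pr[S\in A_j]^{p_j}.
\]
For the second assertion, apply the first to $K+v$ and $K-v$ with weights $(1+s)/2$ and $(1-s)/2$. These two sets have equal probability. The case $|s|=1$ is immediate.
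\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:quantile}]
Theorem~\ref{thm:main} couples the planar sum $(X,X')$ with a symmetric log-concave vector $Y$, at distance at most $r\le CM$. We use Ball's extension~\cite{Ball} of Busemann's theorem: if $F$ is an even log-concave probability density on a Euclidean space, then $v\mapsto|v|/\int_{v^\perp}F$ is a norm. (This is a known route to the convexity of floating bodies; compare~\cite{MR}.)

Apply it to the density of $(Y,U)$, where $U$ is independent and uniform on $[-1,1]$, working in the span of $Y$. At $v=(u,s)$ with $s>0$, the norm equals
\[
\frac{2s}{\Pr[|\ip uY|\le s]} .
\]
Let $p$ be the minimum in the statement, and assume that $p>0$. The events $|Y_1|\le s+r$ and $|Y_2|\le s'+r$ both have probability at least $p$. The triangle inequality for the norm gives $\Pr[|Y_1+Y_2|\le s+s'+2r]\ge p$. On this event, $|X+X'|\le s+s'+4r$.
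\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iso}]
Work in the affine hull of the support of $S$. The covariance of $Y$ has operator norm at most $(\sigma+r)^2$. By Klartag's theorem~\cite{Klartag}, every set $E$ then has boundary measure at least $\beta\min(\nu(E),1-\nu(E))$, where
\[
\beta=\frac{c}{(\sigma+r)\sqrt{\log(d+1)}} .
\]
For $s\in[r,r+u]$, the set $A^s$ contains $A^r$ and is disjoint from $B^r$. Integrating over $s$ gives
\[
\Pr[Y\in A^{r+u}\setminus A^r]\ge\beta u\min\big(\Pr[S\in A],\Pr[S\in B]\big).
\]
On the event on the left, $0<\dist(S,A)\le2r+u$, so $S\notin A\cup B$.
\end{proof}

\section{Open Problems}\label{sec:open}

\paragraph{The best log-concave approximation.} Theorem~\ref{thm:main} and Proposition~\ref{prop:sharp} leave a gap when the log-concave law may be chosen freely.

\begin{problem}
Is every sum of independent random vectors in the Euclidean unit ball of $\R^d$ within $W_\infty$-distance $C\sqrt d$ of some log-concave vector?
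\end{problem}

By Proposition~\ref{prop:sharp}(a), a positive answer needs a correction to the Cram\'er density. A natural candidate is the determinant factor of the saddlepoint approximation.

\paragraph{Vector balancing.} The proof of Proposition~\ref{prop:sharp}(b) works in any norm. It shows that if $\sum_i\eps_iv_i$ is within $r$ of a log-concave vector, then some choice of signs gives a sum of norm at most $2r$. A positive answer to the next problem would therefore strengthen the Koml\'os bound of Guo, Fang and Lu~\cite{GFL}, up to its constant.

\begin{problem}
Let $v_1,\dots,v_n$ have Euclidean norm at most $1$. Can $\sum_i\eps_iv_i$ be coupled with a log-concave vector so that their difference has $\ell_\infty$-norm at most an absolute constant?
\end{problem}

\appendix

\section{Proof of Lemma~\ref{lem:llt}}\label{app:llt}

Fix $\theta$, and write $\Sigma$, $H$, $G$, $\varphi$ for the corresponding objects. Recall that
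\[
\varphi(\xi)=e^{-t|\xi|^2/2}\prod_j\E_\theta e^{i\ip{\xi}{U_j}} .
\]

\subsection{Pointwise estimates}

Let $|\xi|\le1$, and write $u=\ip{\xi}{U_j}$ and $\E_\theta e^{iu}=1+x$. Then $|x|\le\E_\theta u^2/2\le1/2$. Hence $|\log(1+x)-x|\le|x|^2\le\E_\theta u^4/4$. Expanding $e^{iu}$ to third order, we obtain
\begin{equation}\label{eq:expand}
\varphi(\xi)=\exp\Big(-\frac{H[\xi]}2-\frac{i\,p_3(\xi)}6+\zeta(\xi)\Big),\qquad|\zeta|\le p_4,
\end{equation}
where $p_k(\xi)=\sum_j\E_\theta\ip{\xi}{U_j}^k$.

For a unit vector $e$, the derivative in $\theta$ of $\log\E_\theta e^{iu}$, including the change in the centering, is
\[
\frac{\E_\theta[\ip{e}{U_j}e^{iu}]}{1+x}-i\,\E_\theta[\ip{e}{U_j}u].
\]
The numerator differs from $i\,\E_\theta[\ip{e}{U_j}u]$ by at most $\E_\theta u^2/2$, and $|\E_\theta[\ip{e}{U_j}u]|\le1$. So the whole expression has modulus at most $2\E_\theta u^2$. Summing over $j$, and treating real and imaginary parts separately, we get
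\begin{equation}\label{eq:dphi}
|\nabla_\theta\varphi_\theta(\xi)|\le4\,\Sigma[\xi]\,|\varphi(\xi)|\qquad(|\xi|\le1).
\end{equation}

\subsection{Proofs of (a) and (b)}

In this subsection $\xi$ is a Gaussian vector with law $N(0,H^{-1})$, and $\E$ is expectation over $\xi$. Since $H^{-1}[U_j]\le1/t$,
\[
\E p_4(\xi)=3\sum_j\E_\theta\big(H^{-1}[U_j]\big)^2\le\frac3t\tr(H^{-1}\Sigma)\le\frac{3d}t\le1 .
\]
By Cauchy--Schwarz, $|\ip{\nabla p_3(\xi)}{v}|\le3\sqrt{p_4(\xi)\,H[v]}$ for every $v$. As $p_3$ is odd, the Gaussian Poincar\'e inequality gives
\[
\E p_3(\xi)^2\le9\,\E p_4(\xi)\le27d/t .
\]

To control $e^{p_4}$ we truncate. Let $\omega(u)=\min(u^2,2c_0|u|)$, and put
\[
\tilde p(\xi)=\sum_j\E_\theta\,\omega(\ip{\xi}{U_j})^2 .
\]
Then $\tilde p\le p_4$, with equality on the support of $\chi$. Since $\omega$ is $4c_0$-Lipschitz, $\sqrt{\tilde p}$ is $4c_0$-Lipschitz for the norm $\sqrt{H[\,\cdot\,]}$. Its mean is at most $1$, and $4c_0=1/5$. Gaussian concentration therefore gives
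\[
\Pr\big[\sqrt{\tilde p}\ge1+s\big]\le e^{-25s^2/2}\qquad(s\ge0),
\]
and so $\E e^{3\tilde p}\le C$. Consequently,
\[
\E\big(e^{\tilde p}-1\big)\le\E\,\tilde p\,e^{\tilde p}\le(\E\tilde p)^{1/2}\big(\E e^{3\tilde p}\big)^{1/2}\le C\sqrt{d/t}.
\]
Also $\Pr[|\xi|>c_0]\le\E|\xi|/c_0\le C\sqrt{d/t}$. By~\eqref{eq:expand},
\[
\Big|\frac1G\int\chi\varphi-1\Big|\le\Pr[|\xi|>c_0]+\frac{\E|p_3|}6+\E\big(e^{\tilde p}-1\big)\le C\sqrt{d/t}.
\]
This is (a). For (b), use~\eqref{eq:expand} and~\eqref{eq:dphi}:
\[
\frac1G\int\chi\,|\nabla_\theta\varphi_\theta|\le4\,\E\big(H[\xi]\,e^{\tilde p}\big)\le4\big(\E H[\xi]^2\big)^{1/2}\big(\E e^{2\tilde p}\big)^{1/2}\le Cd .
\]

\subsection{Proofs of (c) and (d)}

We use a subadditivity argument of the kind introduced by Hal\'asz~\cite{Halasz}. Let $U_j'$ be an independent copy of $U_j$ under the tilt, and put
\[
q(\xi)=\Big(\sum_j\E_\theta\sin^2\frac{\ip{\xi}{U_j-U_j'}}2\Big)^{1/2}.
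\]
The function $q$ is even and subadditive, and $|\varphi(\xi)|\le\exp(-q(\xi)^2-t|\xi|^2/2)$. Since $|U_j-U_j'|\le1$, we also have
\begin{equation}\label{eq:q}
q(\xi)^2\ge\frac2{\pi^2}\,\Sigma[\xi]\ge\frac{\Sigma[\xi]}5\qquad(|\xi|\le\pi).
\end{equation}

Let $B$ be any ball of radius $r=\sqrt{d/t}\le1$, and let $\xi_B$ minimize $q$ on $B$. For $\xi\in B$ we have $q(\xi-\xi_B)\le2q(\xi)$. So by~\eqref{eq:q},
\[
\int_Be^{-q^2}\le\int_{B(0,2r)}e^{-\Sigma[\xi]/20}\dd\xi\le e^{d/5}\int e^{-H[\xi]/20}\dd\xi\le C^dG .
\]
Cover $\R^d$ by such balls, centered at a maximal $r$-separated set. By the packing bound,
\[
\int e^{-q(\xi)^2-t|\xi|^2/4}\dd\xi\le C^dG\Big(5^d+\sum_{j\ge1}(2j+5)^de^{-dj^2/4}\Big)\le C^dG .
\]
This proves (c). It also bounds the first integral in (d), since $e^{-t|\xi|^2/2}\le e^{-c_0^2t/4}e^{-t|\xi|^2/4}$ for $|\xi|\ge c_0$.

Finally, for $c_0\le|\xi|\le2c_0$, the estimates~\eqref{eq:dphi} and~\eqref{eq:q} give
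\[
|\nabla_\theta\varphi_\theta(\xi)|\le4\,\Sigma[\xi]\,e^{-\Sigma[\xi]/5-t|\xi|^2/2}\le Ce^{-c_0^2t/4}e^{-H[\xi]/10}.
\]
Integrating over $\xi$ bounds the second integral in (d). \qed

\end{document}
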